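# ON THE CHOICE OF NORM IN OPTIMALITY CONDITIONS FOR WEAK SHARP MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studniarski's characterization of weak sharp local minimizers assumes that the contingent cone and the normal cone of the solution set meet only at zero. This assumption depends on the norm, while weak sharpness does not. We ask whether it can be secured by a change of norm. For the real $q\times p$ matrices of rank at most $r$, where $0<r<p\le q$, a scalar product secures it at the origin if and only if $r\in\{1,p-1\}$ and $p$ does not exceed the Hurwitz–Radon number of $q$. In contrast, if $q$ is divisible by a certain integer depending on $p$, there are strictly convex norms, arbitrarily close to the Frobenius norm, which secure it at the origin for all $r$ simultaneously. We also give an explicit scalar product for solution sets that are unions of faces of a feasible set defined by smooth inequalities with independent gradients.

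**Keywords:** weak sharp minimizer; Mordukhovich normal cone; contingent cone; renorming; matrices of bounded rank; Hurwitz–Radon number.

**2020 AMS Subject Classification:** 49J52; 90C30; 15A60; 55R25

## 1. Introduction

Weak sharp minima, studied systematically by Burke and Ferris [6], describe the growth of a function away from a set $S$ of minimizers. Studniarski and Ward [21, Theorem 2.7] characterized them by directional derivatives under hypotheses that include
$$K(S,x_0)\cap N(S,x_0)=\{0\},\tag{1}$$
where $K$ is the contingent cone and $N$ is the Mordukhovich normal cone. Studniarski [20, Theorems 3.5 and 4.1] extended the characterization to constrained problems and called for verifiable criteria for its assumptions, among them (1). Recent conditions of a different kind are given in [13].

The normal cone in [20] is built from Euclidean nearest points, whereas weak sharpness is the same for all norms. If (1) fails, one may therefore try another norm. We have not found this question in the literature. Our main test case is the set
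$$M_r:=\{X\in\mathbb R^{q\times p}\mid \operatorname{rank}X\le r\},\qquad 0<r<p\le q.$$
Its cones were computed in [10] and [17], and the effect of its irregularity on algorithms is studied in [12]. With the Frobenius norm, (1) fails at the origin.

In Section 3 we determine exactly when a scalar product restores (1) for $M_r$. At the origin, this never happens if $2\le r\le p-2$. Our main result, Theorem 4.1, shows that for suitably divisible $q$ a small non-quadratic perturbation of the squared norm restores (1) at the origin for every $r$. For $M_r$ we treat only (1), which governs the necessity part of the characterization. In Section 5 we secure both geometric assumptions of [20, Theorem 4.1] for unions of faces, under linear independence of the active gradients.

Vector bundles are a classical tool for studying linear spaces of matrices of large rank (see [3], [7]), and Section 3 follows that tradition. In Section 4 we adapt Atiyah's finiteness argument for fibre homotopy types [4]. We also use the idea, going back to Haefliger and Hirsch [9] (see also [11]), of replacing nonlinear bundle maps by linear ones in a stable range.

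We now fix the notation. The symbol $\|\cdot\|$ denotes the Euclidean (for matrices, Frobenius) norm, and $d_S$ is the distance to $S$. Let $S\subset\mathbb R^n$ be closed, let $x_0\in S$, and let $f:\mathbb R^n\to\mathbb R$ be constant on $S$. The point $x_0$ is a *weak sharp local minimizer of order* $m\ge1$ if, for some $\beta>0$,
$$f(x)-f(x_0)\ge\beta\, d_S(x)^m\quad\text{for all }x\text{ near }x_0.\tag{2}$$
We write
$$d^mf^K(x_0;y):=\liminf_{(t,v)\to(0^+,y)}\big(f(x_0+tv)-f(x_0)\big)/t^m .$$
A *Hilbert norm* is a norm induced by a scalar product. If $q$ is an odd multiple of $2^{4u+v}$, where $0\le v\le3$, its *Hurwitz–Radon number* is $\rho(q):=8u+2^v$. The Grassmannian of $k$-dimensional subspaces of $V$ is denoted by $\mathrm{Gr}_k(V)$, and $\sigma_j(X)$ is the $j$th largest singular value of $X$.

## 2. A review of normal cones

The cone $K(S,x_0)$ consists of all limits of $(s_j-x_0)/t_j$ with $s_j\in S$ and $t_j\to0^+$. For a norm $\nu$, let $P^\nu(S,x)$ be the set of $\nu$-nearest points to $x$ in $S$. Following [20, formula (3)], define
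$$N^\nu(S,x_0):=\{\lim\,(x_j-s_j)/t_j\mid x_j\to x_0,\ s_j\in P^\nu(S,x_j),\ t_j>0\}.\tag{3}$$
For the Euclidean norm this is $N(S,x_0)$. We call $\nu$ *admissible for $S$ at $x_0$* if
$$K(S,x_0)\cap N^\nu(S,x_0)=\{0\}.$$

**Proposition 2.1.** *For each norm $\nu$ and each $m\ge1$, the following conditions are equivalent:*

(a) *$\nu$ is admissible for $S$ at $x_0$;*

(b) *for every $f$ which is constant on $S$ and satisfies* (2), *we have $d^mf^K(x_0;y)>0$ for all $y\in N^\nu(S,x_0)\setminus\{0\}$.*

*Proof.* The nonnegative number $d^m(d_S^m)^K(x_0;y)$ vanishes exactly when $y\in K(S,x_0)$. Hence (a) and (2) give (b), and (b) with $f=d_S^m$ gives (a). □

If $\nu$ is strictly convex, let $\Lambda(z)$ be the unique maximizer of $y\mapsto\langle z,y\rangle-\nu(y)^2/2$. The map $\Lambda$ is continuous, it satisfies $\langle z,\Lambda(z)\rangle>0$ for $z\ne0$, and it is linear for a Hilbert norm. If $\nu^2$ is also of class $C^1$, then $\Lambda$ is the inverse of the *duality map* $J:=\nabla(\nu^2/2)$.

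**Lemma 2.1.** *Let $\nu$ be strictly convex. Then $\Lambda(N(S,x_0))\subset N^\nu(S,x_0)$, with equality if $\nu^2$ is of class $C^1$.*

*Proof.* Let $s$ be a Euclidean nearest point to $x$ in $S$, let $z$ be a positive multiple of $x-s$, and put $y:=\Lambda(z)$. For $t>0$, choose $s+tw_t\in P^\nu(S,s+ty)$. Then $\nu(y-w_t)\le\nu(y)$, so $w_t$ is bounded. Any cluster point $w$ as $t\to0^+$ lies in $K(S,s)$, whence $\langle z,w\rangle\le0$. Thus $y-w$ is also a maximizer in the definition of $\Lambda(z)$, and $w=0$. Consequently
$$\big((s+ty)-(s+tw_t)\big)/t\to y.$$
The inclusion follows by continuity of $\Lambda$ and a diagonal argument.

If $\nu^2$ is $C^1$ and $s\in P^\nu(S,x)$, then $J(x-s)\in N(S,s)$ by [16, Theorem 6.12]. Since $J$ is continuous and homogeneous and $N(S,\cdot)$ has a closed graph, we get $J(N^\nu(S,x_0))\subset N(S,x_0)$. □

Let $X_0\in M_r$ have rank $s$, and let $\pi$ be the orthogonal projection onto
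$$\mathcal H:=\{Z\mid X_0^\top Z=0,\ ZX_0^\top=0\}\cong\mathbb R^{(q-s)\times(p-s)}.$$
By [17, Theorem 3.2] and [10, Theorem 3.1],
$$K(M_r,X_0)=\{Y\mid\operatorname{rank}\pi Y\le r-s\},\qquad N(M_r,X_0)=\{Z\in\mathcal H\mid\operatorname{rank}Z\le p-r\}.\tag{4}$$
In particular, $K(M_r,0)=M_r$ and $N(M_r,0)=M_{p-r}$.

## 3. Low-rank solution sets and Hilbert norms

We use three known facts about real vector bundles over connected compact polyhedra.

- **(T1)** A bundle of rank $n$ is fibre homotopy trivial if its sphere bundle admits a map to $S^{n-1}$ of degree one on some fibre [8]. The stably fibre homotopy trivial classes form a subgroup of $\widetilde{KO}$ [4].
- **(T2)** Let $\lambda$ be the tautological line bundle over $\mathbb{RP}^d$. Then $q\lambda$ is stably fibre homotopy trivial if and only if $d<\rho(q)$ (see [1], [2]).
- **(T3)** The first Pontryagin class of a stably fibre homotopy trivial oriented bundle vanishes modulo $3$ (Wu's theorem, see [15, §19]).

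**Theorem 3.1.** *Suppose that a strictly convex norm $\nu$ is admissible for $M_r$ at $0$. Then:*

(a) *$\rho(q)>\max\{r,p-r\}$;*

(b) *if $2\le r\le p-2$, then $12$ divides $q$, and $\nu$ is not a Hilbert norm.*

*Proof.* Put $k:=p-r$. By Lemma 2.1 and (4),
$$\langle Z,\Lambda(Z)\rangle>0\quad\text{and}\quad\operatorname{rank}\Lambda(Z)>r\qquad\text{whenever }0<\operatorname{rank}Z\le k.\tag{5}$$
Let $\gamma$ be the tautological bundle over $\mathrm{Gr}_k(\mathbb R^p)$. The fibre of $q\gamma$ at $W$ can be identified with the space of matrices vanishing on $W^\perp$. Fix $W_0\in\mathrm{Gr}_k(\mathbb R^p)$ and consider
$$q\gamma\to\operatorname{Hom}(W_0,\mathbb R^q),\qquad (W,Z)\mapsto\Lambda(Z)|_{W_0}.$$
A matrix vanishing on $W_0$ has rank at most $r$. By (5), this map therefore has no zeros with $Z\ne0$. On the fibre at $W_0$, the first inequality in (5) shows that it has degree one. By (T1), $q\gamma$ is fibre homotopy trivial. If $\Lambda$ is linear, the same map trivializes $q\gamma$ as a vector bundle.

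We restrict $\gamma$ to sets of the form $\{W\mid W_1\subset W\subset W_2\}$.

(a) For $(\dim W_1,\dim W_2)=(k-1,p)$ we obtain $\mathbb{RP}^r$, on which $\gamma$ is stably $\lambda$. For $(0,k+1)$ we obtain $\mathbb{RP}^k$, on which $\gamma\oplus\lambda$ is trivial. Now apply (T1) and (T2).

(b) For $(k-2,k+2)$ we obtain $\mathrm{Gr}_2(\mathbb R^4)$. Its double cover by oriented planes is the complex quadric surface in $\mathbb{CP}^3$. There $\gamma$ is stably the real bundle underlying the tautological complex line bundle. Hence $p_1(\gamma)$ is the square of the hyperplane class, and $p_1(q\gamma)$ takes the value $2q$ on the fundamental class. Thus $q\gamma$ is not trivial, so $\Lambda$ is not linear. Moreover, $3\mid q$ by (T3). Finally, (a) gives $\rho(q)\ge3$, so $4\mid q$. □

**Theorem 3.2.** *The following conditions are equivalent:*

(a) *some Hilbert norm is admissible for $M_r$ at $0$;*

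(b) *$r\in\{1,p-1\}$ and $p\le\rho(q)$.*

*If $r\in\{1,p-1\}$ or $p=q$, they are also equivalent to:*

(c) *some strictly convex norm is admissible for $M_r$ at $0$.*

*Proof.* (a) ⟹ (b) follows from Theorem 3.1.

(b) ⟹ (a): By the Hurwitz–Radon theorem (see [3]), there is a linear map $A:\mathbb R^p\to\mathbb R^{q\times q}$ such that $A(u)$ is invertible for $u\neq0$. Define $L:\mathbb R^q\to\mathbb R^{q\times p}$ by $L(w)u:=A(u)^\top w$. Then $L(w)$ has rank $p$ for $w\ne0$, and $L^*(vu^\top)=A(u)v$. Hence $LL^*$ sends every matrix of rank one to a matrix of rank $p$.

By compactness, so does the positive definite operator $Q:=LL^*+\varepsilon I$ for small $\varepsilon>0$. By Lemma 2.1 and (4), the Hilbert norm with $J=Q$ is admissible for $M_1$, and the one with $J=Q^{-1}$ is admissible for $M_{p-1}$.

(a) ⟹ (c) holds because Hilbert norms are strictly convex.

(c) ⟹ (b): For $r\in\{1,p-1\}$, use Theorem 3.1(a). It remains to exclude the case $p=q$, $2\le r\le p-2$. Let $2^e$ be the largest power of two dividing $p$. Theorem 3.1(b) gives $e\ge2$ and $p\ge3\cdot2^e$. Then
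$$\rho(p)\le2e+2\le3\cdot2^{e-1}\le p/2,$$
contrary to Theorem 3.1(a). □

**Corollary 3.1.** *Theorems 3.1 and 3.2 hold at any $X_0$ of rank $s<r$, with $(p,q,r)$ replaced by $(p-s,q-s,r-s)$ in the numerical conditions. In particular, the set of singular $p\times p$ matrices has an admissible strictly convex norm at one of its points $X_0$ if and only if*
$$\dim\ker X_0\in\{1,2,4,8\}.$$

*Proof.* The proof of Theorem 3.1 uses only the continuity of $\Lambda$, property (5) and, for Hilbert norms, linearity. By (4), these hold for $\pi\Lambda|_{\mathcal H}$. Conversely, an operator $Q$ constructed on $\mathcal H$ can be extended by the identity on $\mathcal H^\perp$.

For the last assertion, put $c:=\dim\ker X_0$. If $c=1$, the Euclidean norm is admissible by (4). If $c\ge2$, the condition is $c\le\rho(c)$, that is, $c\in\{2,4,8\}$. □

**Example 3.1.** Let $f(X)$ be the sum of the squares of all minors of order $r+1$. By the Cauchy–Binet formula,
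$$f(X)\ge\sigma_{r+1}(X)^{2r+2}\ge p^{-r-1}d_{M_r}(X)^{2r+2}.$$
Thus $M_r$ is the set of weak sharp minimizers of order $2r+2$ of a polynomial. For $f=\det^2$ on $p\times p$ matrices, a change of scalar product secures (1) at the origin when $p=2,4,8$. No strictly convex norm does so for any other $p\ge2$.

## 4. Low-rank solution sets and general norms

The Pontryagin class in Theorem 3.1(b) excludes Hilbert norms for every $q$. We now show that the obstructions for general norms disappear when $q$ is sufficiently divisible.

**Theorem 4.1.** *For each $p\ge2$ there is an integer $q_0\ge p$ with the following property. If $q$ is a positive multiple of $q_0$, there is an even rational function $\psi$ on $\mathbb R^{q\times p}$, homogeneous of degree two and smooth off the origin, such that for all sufficiently small $\varepsilon>0$:*

(a) *$\nu(X):=(\|X\|^2+2\varepsilon\psi(X))^{1/2}$, with $\nu(0):=0$, is a strictly convex norm, and $\nu^2$ is of class $C^1$;*

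(b) *its duality map satisfies*
$$\operatorname{rank}X+\operatorname{rank}J(X)>p\qquad\text{for all }X\ne0;$$

(c) *$\nu$ is admissible at $0$ for each of $M_1,\dots,M_{p-1}$.*

The proof needs four lemmas. We use standard homotopy and obstruction theory [18], [19]. Compact semialgebraic sets are triangulated compatibly with the closed semialgebraic subsets under consideration [5]. We also need the following selection theorem.

- **(T4)** Let $O$ be an open subset of a vector bundle over a compact polyhedron $T$. If every fibre of $O$ is nonempty and $(\dim T)$-connected, then each section of $O$ over a closed subset of $T$ extends over $T$.

This is Michael's theorem [14, Theorem 1.2] for the completely metrizable space $O$. Indeed, the fibres are closed in $O$, and openness makes them a lower semicontinuous, equi-locally contractible family.

A map $\Phi$ between vector spaces is called *homogeneous* if it is continuous and $\Phi(tx)=t\Phi(x)$ for all real $t$. It is called *nonsingular* if, in addition, it vanishes only at zero. We put
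$$\Phi^{(k)}(x_1,\dots,x_k):=(\Phi(x_1),\dots,\Phi(x_k)).$$

**Lemma 4.1.** *Let $(T,T_0)$ be a compact polyhedral pair, and let $\xi,\eta$ be oriented vector bundles over $T$ of the same even rank. Let $\Phi:\xi|_{T_0}\to\eta|_{T_0}$ be a continuous fibrewise map which is nonsingular and of degree one on each fibre. Then, for some $k$, the map $\Phi^{(k)}$ extends over $T$ with the same properties.*

*Proof.* For even $n\ge4$, let $\mathcal F_n$ be the space of nonsingular self-maps of $\mathbb R^n$ of degree one. Up to homotopy, nonsingular maps are odd self-maps of $S^{n-1}$, that is, sections of
$$(S^{n-1}\times S^{n-1})/\pm\ \longrightarrow\ \mathbb{RP}^{n-1}.$$
The antipodal map is homotopic to the identity, so obstruction theory for this bundle has constant coefficients.

Two sections are homotopic if their difference class in $H^{n-1}(\mathbb{RP}^{n-1};\mathbb Z)=\mathbb Z$ vanishes. Twice this class is the difference of their degrees. Hence $\mathcal F_n$ is path connected.

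For $0<i<n-1$, the obstructions to a homotopy between based maps $S^i\to\mathcal F_n$ lie in
$$H^{h-i}(\mathbb{RP}^{n-1};\pi_h(S^{n-1})),\qquad n-1\le h\le n-1+i.$$
For $h=n-1$ this group has order at most two. For $h>n-1$ it is finite, because $\pi_h(S^{n-1})$ is finite by Serre's theorem on odd spheres. Therefore $\pi_i(\mathcal F_n)$ is finite.

After passing to a direct sum, assume that the rank $n$ exceeds $\dim T+2$. We extend over one simplex at a time, in order of increasing dimension. In oriented trivializations, vertices and edges cause no difficulty. The boundary of any other simplex gives a map $\varphi:S^i\to\mathcal F_n$ with $0<i<n-1$.

Composition in $\mathcal F_n$ induces the group operation in $\pi_i(\mathcal F_n)$. Hence some pointwise composition power $\varphi^k$ is null-homotopic. The map $\varphi^{(k)}$ is the composition of the $k$ maps $I\oplus\dots\oplus\varphi\oplus\dots\oplus I$. As $n$ is even, each of them is conjugate to $\varphi\oplus I$ by an element of the connected group $SO(kn)$. Thus $\varphi^{(k)}$ is homotopic to $\varphi^k\oplus I$, and extends over the simplex. Replace $\Phi$ by $\Phi^{(k)}$ and continue. □

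**Lemma 4.2.** *Let $(T,T_0)$ be a compact polyhedral pair. Let $\alpha,\zeta$ be Euclidean vector bundles over $T$ of ranks $a\geq1$ and $z$, where $\dim T\le2z-3$, and let $\omega_0$ be a section of $\zeta$. Suppose that a continuous fibrewise map $F:\alpha\to\alpha\oplus\zeta$ has no zeros, and that $F(A)=A+\omega_0$ whenever $A$ lies over $T_0$ or outside a fixed compact set. Then $\omega_0|_{T_0}$ extends to a section of $\zeta$ without zeros.*

*Proof.* Fix a large radius. For $t\in T$, let $\mathcal E_t$ be the space of continuous maps from the closed ball of that radius in $\alpha_t$ to $(\alpha_t\oplus\zeta_t)\setminus\{0\}$ whose first component is the identity on the boundary. These spaces form a bundle. It contains $\zeta$ minus its zero section as a subbundle, through $\omega\mapsto(A\mapsto A+\omega)$.

The possible boundary values form a contractible space, so $\mathcal E_t$ has the weak homotopy type of $\Omega^aS^{a+z-1}$. After normalization, the inclusion is homotopic to the map sending a unit vector $\omega$ to the hemisphere with pole $\omega$ and boundary in $\alpha_t$. It is therefore the iterated suspension
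$$S^{z-1}\to\Omega^aS^{a+z-1},$$
which is $(2z-3)$-connected by Freudenthal's theorem. The section defined by $F$ lies in the subbundle over $T_0$. It can thus be deformed into the subbundle, simplex by simplex, relative to $T_0$. □

**Lemma 4.3.** *Let $1\le j\le a$, $d:=j(a-j)$ and $jb\ge d+4$. Suppose that $\omega(W)\in\operatorname{Hom}(W,\mathbb R^b)\setminus\{0\}$ depends continuously and semialgebraically on $W\in\mathrm{Gr}_j(\mathbb R^a)$. Then the set*
$$O:=\{D\in\mathbb R^{b\times a}\mid D|_W+t\omega(W)\ne0\ \text{ for all }W\text{ and all }t\ge0\}$$
*is nonempty and $((j+1)b-3d-5)$-connected.*

*Proof.* Let $\Delta$ be the complement of $O$, and define
$$\tilde\Delta:=\{(D,W,t)\mid t\ge0,\ D|_W+t\omega(W)=0\}.$$
The projection $\tilde\Delta\to\mathbb R^{b\times a}$ has image $\Delta$. It is proper, since $t\le\|D\|/\min\|\omega\|$. A point of $\tilde\Delta$ is freely determined by $t$, $W$ and $D|_{W^\perp}$. Hence $\tilde\Delta$ is the product of $[0,\infty)$ and a vector bundle, and its compactly supported cohomology $H_c^*(\tilde\Delta;\mathbb Z)$ vanishes. Also, $\Delta$ is closed and semialgebraic, of codimension at least $jb-d-1\ge3$. Thus $O$ is nonempty and simply connected.

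Let $\Delta_2$ be the closure of the set of matrices with at least two preimages, and let $\tilde\Delta_2$ be its preimage. Distinct preimages $(D,W,t)$ and $(D,W',t')$ have $W\ne W'$. The data $(W,t,W',t')$ then determine $D$ on $W+W'$, which has dimension at least $j+1$. The fibres of the projection have dimension at most $d$. Therefore $\Delta_2$ and $\tilde\Delta_2$, if nonempty, have dimension at most
$$e:=(a-j-1)b+3d+2.$$

The projection restricts to a homeomorphism $\tilde\Delta\setminus\tilde\Delta_2\to\Delta\setminus\Delta_2$. The exact sequences
$$H_c^{i-1}(\tilde\Delta_2)\to H_c^i(\Delta\setminus\Delta_2)\to H_c^i(\tilde\Delta),\qquad H_c^i(\Delta\setminus\Delta_2)\to H_c^i(\Delta)\to H_c^i(\Delta_2)$$
give $H_c^i(\Delta)=0$ for $i\ge e+2$. By Alexander duality,
$$\tilde H_k(O)\cong H_c^{ab-k-1}(\Delta)=0\qquad\text{for }k\le(j+1)b-3d-5.$$
The Hurewicz theorem completes the proof. □

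For $X,Y\in\mathbb R^{q\times p}$, put
$$R(X,Y):=\operatorname{rank}\begin{pmatrix}Y&X\\X&0\end{pmatrix},\qquad\delta(X,Y):=\dim\{w\in\ker X\mid Yw\in\operatorname{im}X\}.$$
Computing the kernel of the block matrix, we find
$$R(X,Y)=p+\operatorname{rank}X-\delta(X,Y).\tag{6}$$

**Lemma 4.4.** *For each $p\ge2$ there is $q_0\ge p$ such that, for every positive multiple $q$ of $q_0$, some homogeneous map $G:\mathbb R^{q\times p}\to\mathbb R^{q\times p}$ satisfies $R(X,G(X))>p$ for all $X\ne0$.*

*Proof.* Call a homogeneous map $G$ *$j$-good* if the inequality holds whenever $0<\operatorname{rank}X\le j$. By (6), the inequality means that $\delta(X,G(X))<\operatorname{rank}X$.

If $G$ is $j$-good, then so is $G^{(k)}$, acting on $kq\times p$ matrices split into $k$ blocks of rows. Indeed, if $\operatorname{rank}X\le j$ and $X_i$ is a nonzero block of $X$, then
$$\delta(X,G^{(k)}(X))\le\delta(X_i,G(X_i))<\operatorname{rank}X_i\le\operatorname{rank}X.$$
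The inequality is automatic when $\operatorname{rank}X>p/2$, and the zero map is $0$-good. It therefore suffices to prove the following induction step: if $2j\le p$ and a $(j-1)$-good map $G$ exists for an even $q\ge p$, then a $j$-good map exists for some multiple of $q$.

Below, $c$ denotes constants depending only on $p$. Objects that are odd in a unit matrix $X$ are regarded as sections of bundles over the quotient by $X\mapsto-X$.

*Step 1: a family of maps without zeros.* Consider triples $\theta=(U,W,B)$, where $U,W\in\mathrm{Gr}_j(\mathbb R^p)$ are orthogonal and $B\in\operatorname{Hom}(W,U)$. Put
$$\xi_\theta:=\{X\mid X|_{U^\perp}=0\},\qquad\eta_\theta:=\operatorname{Hom}(W,\mathbb R^q),\qquad\Phi_\theta(X):=G(X)|_W+XB.$$
The identification $\mathbb R^q=\mathbb C^{q/2}$ orients both bundles, which have rank $jq$.

Suppose that $X\in\xi_\theta$, $\|X\|=1$ and $\Phi_\theta(X)=0$. Then $\delta(X,G(X))\ge j$, so $R(X,G(X))\le p$. The unit matrices of rank at most $j$ with this last property form a compact set. All its members have rank $j$, because $G$ is $(j-1)$-good. Thus $\sigma_j$ is bounded away from zero on this set. Since $\sigma_j(X)\|B\|\le\|G(X)\|$ at such a zero, there is $\ell>0$ such that $\Phi_\theta$ is nonsingular for $\|B\|\ge\ell$.

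Its degree there is one. Indeed, for invertible $B$, the map $t^{-1}\Phi_{(U,W,tB)}$ tends to the complex linear isomorphism $X\mapsto XB$ as $t\to\infty$, and the invertible $B$ are dense.

Apply Lemma 4.1 to the pair $(\{\|B\|\le\ell\},\{\|B\|=\ell\})$. Replacing $G$ by $G^{(k)}$ replaces $\Phi$ by $\Phi^{(k)}$. After this replacement, we have a continuous family of nonsingular maps $\Psi_\theta:\xi_\theta\to\eta_\theta$, defined for all $\theta$, with $\Psi_\theta=\Phi_\theta$ for $\|B\|\ge\ell$. Further direct sums preserve this situation. Hence we may assume that $q$ is as large as required in terms of $p$.

*Step 2: agreement near matrices of lower rank.* Let $T$ consist of all $(\theta,\pm X)$ with $\|B\|\le\ell$, $X\in\xi_\theta$ and $\|X\|=1$. Define $T_0\subset T$ by $\|B\|=\ell$, and $T_1\subset T$ by $\operatorname{rank}X<j$. On $T_0\cup T_1$, both $\Phi$ and $\Psi$ are sections without zeros of a bundle of rank $jq$, and they agree on $T_0$. For large $q$,
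$$\dim T_1\le(j-1)q+c\le jq-2.$$
They are therefore homotopic on $T_0\cup T_1$, relative to $T_0$, through sections without zeros. By homotopy extension, we may assume that $\Psi=\Phi$ on $T_0\cup T_1$.

By compactness, there is $\tau>0$ such that $\|\Psi-\Phi\|<\|\Phi\|$ on the part of $T$ where $\sigma_j(X)\le2\tau$. Interpolating linearly between $\Phi$ and $\Psi$ there creates no zeros. Thus we may assume that, for unit $X\in\xi_\theta$,
$$\Psi_\theta(X)=\Phi_\theta(X)\qquad\text{if }\|B\|\ge\ell\text{ or }\sigma_j(X)\le\tau.\tag{7}$$
If $X$ has rank $j$ and $\delta(X,G(X))\ge j$, then $\Phi_\theta(X)=0$ for some $\theta$. Hence (7) shows that $G$ already satisfies the required inequality at unit matrices of rank at most $j$ with $\sigma_j(X)\le\tau$.

*Step 3: elimination of $B$.* Put
$$\Sigma:=\{\pm X\mid\|X\|=1,\ \operatorname{rank}X=j,\ \sigma_j(X)\ge\tau\},\qquad\Sigma_0:=\Sigma\cap\{\sigma_j=\tau\}.$$
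Let $\pi_X$ be the orthogonal projection onto $(\operatorname{im}X)^\perp$, and let $D_0(X):=\pi_XG(X)|_{\ker X}$.

The pairs $(\pm X,W)$ with $\pm X\in\Sigma$ and $W\in\mathrm{Gr}_j(\ker X)$ form a compact polyhedron of dimension at most $jq+c$. Over it, consider
$$\alpha:=\operatorname{Hom}(W,\operatorname{im}X),\qquad\zeta:=\operatorname{Hom}(W,(\operatorname{im}X)^\perp),\qquad\omega_0:=D_0(X)|_W.$$
With $U=(\ker X)^\perp$, the substitution
$$A:=(I-\pi_X)G(X)|_W+XB$$
is an affine bijection from $\operatorname{Hom}(W,U)$ onto the fibre of $\alpha$, and it is odd in $X$. It turns $\Phi_\theta(X)$ into $A+\omega_0$. By (7), it turns $\Psi_\theta(X)$ into a map $F$ as in Lemma 4.2.

The rank of $\zeta$ is $j(q-j)$, so the dimension hypothesis of that lemma holds for large $q$. We obtain a section $\omega(X,W)$ of $\zeta$ without zeros, equal to $\omega_0$ over $\Sigma_0$.

Approximate $\omega$ by a matrix polynomial in $X$ and the projector onto $W$, take the part odd in $X$, and project onto $\zeta$. This replaces $\omega$ by a semialgebraic section without zeros such that
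$$\langle\omega,\omega_0\rangle>0\quad\text{over }\Sigma_0.\tag{8}$$

*Step 4: elimination of $W$.* For $\pm X\in\Sigma$, let $O_X$ consist of all $D\in\operatorname{Hom}(\ker X,(\operatorname{im}X)^\perp)$ such that
$$D|_W+t\omega(X,W)\ne0\qquad\text{for all }W\in\mathrm{Gr}_j(\ker X),\ t\ge0.$$
We have $O_{-X}=-O_X$. Since $\|\omega\|$ is bounded away from zero and the Grassmannian is compact, these sets form an open subset of a vector bundle over $\Sigma$.

By Lemma 4.3 with $a=p-j$ and $b=q-j$, they are nonempty and $((j+1)q-c)$-connected, whereas $\dim\Sigma\le jq+c$. By (8), $D_0(X)\in O_X$ on $\Sigma_0$. For large $q$, (T4) yields a continuous odd selection $D(X)\in O_X$ equal to $D_0(X)$ on $\Sigma_0$. Taking $t=0$, we see that $\dim\ker D(X)<j$.

On unit matrices of rank at most $j$, define
$$G'(X):=\begin{cases}G(X)+D(X)-D_0(X),&\sigma_j(X)\ge\tau,\\ G(X),&\sigma_j(X)\le\tau,\end{cases}$$
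where $D$ and $D_0$ are extended by zero on $(\ker X)^\perp$. This map is continuous and odd. In the first case,
$$\delta(X,G'(X))=\dim\ker D(X)<j,$$
and the second case was settled in Step 2. Extend $G'$ to the unit sphere by Tietze's theorem, take the odd part, and extend by homogeneity. The resulting map is $j$-good. □

It remains to replace $G$ by a gradient.

*Proof of Theorem 4.1.* Let $G$ be given by Lemma 4.4. The odd map $\kappa(X):=XX^\top X$ is injective, as the singular value decomposition shows. By the Stone–Weierstrass theorem, $G$ can be uniformly approximated on the unit sphere by maps $E\circ\kappa$ with $E$ an odd polynomial map. Since rank is lower semicontinuous, we can choose $E$ so that
$$R\big(X,E(\kappa(X))\big)>p\qquad\text{for }\|X\|=1.$$
Define
$$h(X):=\langle E(\kappa(X)),X\rangle,\qquad\psi(X):=\|X\|^2h(X/\|X\|).$$
As $h$ is an even polynomial, $\psi$ is even and rational. For $\|X\|=1$, the chain rule gives
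$$\nabla\psi(X)=E(\kappa(X))+YX^\top X+XY^\top X+XX^\top Y+\mu X$$
with some matrix $Y$ and some scalar $\mu$. The last four terms have the form $AX+XB$. Block row and column operations show that adding such a matrix to the second argument of $R$ does not change its value. Hence
$$R(X,\nabla\psi(X))>p\qquad\text{for }\|X\|=1.\tag{9}$$

(a) With $\psi(0):=0$, the function $\psi$ is $C^1$ and its Hessian is bounded off the origin. For small $\varepsilon$, the function $\|X\|^2+2\varepsilon\psi(X)$ is therefore strictly convex and positive off zero. It is also even and homogeneous of degree two, so its square root is a strictly convex norm.

(b) We have $J(X)=X+\varepsilon\nabla\psi(X)$ and
$$\operatorname{rank}X+\operatorname{rank}J(X)=\operatorname{rank}\begin{pmatrix}\nabla\psi(X)&X\\X&-\varepsilon X\end{pmatrix}.$$
Indeed, $(w,u)$ lies in the kernel of the block matrix exactly when $J(X)w=0$ and $X(w-\varepsilon u)=0$. By (9) and compactness, the right-hand side exceeds $p$ on the whole unit sphere for all small $\varepsilon$. Homogeneity gives (b).

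(c) If $0\ne X\in M_r$, then $J(X)\notin M_{p-r}$ by (b). The conclusion follows from Lemma 2.1 and (4). □

Theorems 3.1 and 4.1 together give the following result.

**Corollary 4.1.** *Let $2\le r\le p-2$. For infinitely many $q$, the Frobenius norm on $\mathbb R^{q\times p}$ is a limit of strictly convex norms admissible for $M_r$ at $0$, although no Hilbert norm is admissible there.*

We do not compute $q_0$. For $2\le r\le p-2$, the exact set of $q$ that allow an admissible strictly convex norm remains undetermined. Theorem 3.1 shows that any such $q$ is divisible by $12$ and satisfies $\rho(q)>\max\{r,p-r\}$.

## 5. Problems with independent inequality constraints

Let
$$C:=\{x\in\mathbb R^n\mid g_1(x)\le0,\dots,g_l(x)\le0\},$$
where the $g_i$ are of class $C^1$ and vanish at $x_0$. Inactive constraints play no role locally. Suppose that the gradients $\nabla g_i(x_0)$ are linearly independent. Choose linear coordinates $y_1,\dots,y_n$ with $y_i=-\langle\nabla g_i(x_0),y\rangle$ for $i\le l$. The linearized cone is then
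$$C(x_0)=\{y\mid y_1,\dots,y_l\ge0\}.$$
The *faces* of $C$ are the sets
$$C_I:=\{x\in C\mid g_i(x)=0\text{ for }i\notin I\},\qquad I\subset\{1,\dots,l\}.$$
As in [20], the relative normal cone $N_C^\nu(S,x_0)$ is defined by (3) with the additional requirement $x_j\in C$.

**Theorem 5.1.** *Under these assumptions, define a Hilbert norm by*
$$\nu(y)^2:=\sum_{i=1}^ny_i^2-\frac1{l+1}\Big(\sum_{i=1}^ly_i\Big)^2 .$$
*If a closed set $S\subset C$ coincides near $x_0$ with a nonempty union of faces, then:*

(a) *$\nu$ is admissible for $S$ at $x_0$;*

(b) *$N_C^\nu(S,x_0)\subset C(x_0)$.*

*Proof.* Let $y=\lim(x_j-s_j)/t_j$ be as in (3), and put $\mu:=(y_1+\dots+y_l)/(l+1)$. After passing to a subsequence, $I:=\{i\mid g_i(s_j)<0\}$ does not depend on $j$.

The functions $-g_1,\dots,-g_l$ and the last $n-l$ linear coordinates form a $C^1$ chart at $x_0$. Apply the first-order condition for the nearest point $s_j$ along those coordinate half-lines that initially stay in $S$, and pass to the limit. We obtain
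$$y_i=0\ \ (i>l),\qquad y_i=\mu\ \ (i\in I),\qquad y_i\le\mu\ \ \text{if }C_{I\cup\{i\}}\subset S\text{ near }x_0.\tag{10}$$

(a) Suppose that $0\ne y\in K(S,x_0)$. Then $y$ is tangent to a face $C_{I'}$ contained in $S$ near $x_0$. Thus $y_i\ge0$ for $i\in I'$, and $y_i=0$ for the other $i\le l$. By (10), we have $\mu>0$, hence $I\subset I'$, and hence $y_i\le\mu$ for all $i\le l$. Summation gives $(l+1)\mu\le l\mu$, a contradiction.

(b) If $x_j\in C$, then $g_i(x_j)\le g_i(s_j)$ for $i\le l$, $i\notin I$, and so $y_i\ge0$ for these $i$. By (10), their sum is $(l+1-|I|)\mu$. Therefore $\mu\ge0$ and $y\in C(x_0)$. □

**Example 5.1.** Let $C=\mathbb R^2_+$, $f(x)=|x_1x_2|$, $m=2$ and $x_0=0$, and let $S$ be the union of the two nonnegative half-axes. Condition (1) fails, since $(1,0)$ belongs to both cones.

For the norm of Theorem 5.1, $N_C^\nu(S,0)$ consists of the rays through $(1,2)$ and $(2,1)$. The derivative $d^2f^K(0;y)=|y_1y_2|$ is finite and continuous. Moreover, $f\ge0$, and $f(s+tv)\ge t^2v_1v_2$ for $s\in S$ and $v\ge0$. Hence, on $N_C^\nu(S,0)$, this derivative is unchanged when the base point is allowed to move in $S$. After a linear change of variables making $\nu$ Euclidean, all assumptions of [20, Theorem 4.1] are therefore satisfied.

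Conclusions (a) and (b) of Theorem 5.1 are assumptions (ii) and (iii) of [20, Theorem 4.1] for the norm $\nu$. This norm is computed from the active gradients, without knowing which faces make up $S$. For this class of problems it provides a verifiable criterion of the kind sought in [20].
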